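# The Sharma–Sharma Slope and the Accuracy of Difference Formulas That Obey the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eighth-order methods of Sharma and Sharma replace $f'(z)$ by the slope $f[x,z]f[w,z]/f[x,w]$. This second-order formula obeys the chain rule exactly, and we ask whether any formula with that property has higher worst-case order. With a fixed number of nodes, none does on any open set of stencil shapes. On arbitrary grids none does, even if it uses every node. Neither result assumes linearity or continuity. On the other hand, for every $p$ there is a non-explicit chain-rule scheme, with growing stencils, that has order $p$ on all grids of mesh ratio sufficiently close to one. We also characterize the slope, under mild regularity assumptions, by the error of its Newton-type step on graded nodes. For systems, the order is at most one on open sets of stencil shapes, and no chain-rule formula converges uniformly on arbitrary point clouds.

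## 1. Introduction

Iterative methods for $f(x)=0$ often save an evaluation by estimating a derivative from function values already at hand. Sharma and Sharma [1] (see also [2]) do this in the family

$$
w=x-\frac{f(x)}{f'(x)},\qquad z=w-\omega\!\left(\frac{f(w)}{f(x)}\right)\frac{f(w)}{f'(x)},\qquad x^+=z-W\!\left(\frac{f(z)}{f(x)}\right)\frac{f(z)}{D_*f},\tag{1.1}
$$

where

$$
D_*f=\frac{f[x,z]\,f[w,z]}{f[x,w]}.\tag{1.2}
$$

Suitable weights $\omega$ and $W$ give order eight. This is the maximum for four evaluations, as conjectured by Kung and Traub [3] and proved by Colbrook [4].

The slope (1.2) has a property that is not used in [1]. First divided differences obey the chain rule, and (1.2) is a product of them with constant exponents. Hence

$$
D_*(g\circ f)=D_*g\cdot D_*f\tag{1.3}
$$

holds exactly, with $D_*g$ taken at the image nodes. The slope of a composite function can therefore be assembled from the slopes of its parts, and the slope of an inverse function is the reciprocal slope.

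The derivative of the interpolating parabola has the same order of accuracy as (1.2), but it violates (1.3). Polynomial formulas, however, gain an order with each added node. This suggests a question: *can more nodes raise the order while the chain rule is kept?*

Formula (1.2) also occurs in monotone interpolation, in the work of Gregory and Delbourgo [5]. Their higher-order geometric and harmonic formulas [6] have node-dependent weights, so the argument for (1.3) does not apply to them. The ratio $D_*f/f'(z)$ is a confluent cross-ratio distortion, whose expansion is studied by Teplinsky [7].

The closest earlier barrier known to us is that of Ranocha [8]. He proved that a *linear* difference operator of order above two admits no chain rule with an averaged outer factor, and remarked that nonlinear operators might escape this restriction. We admit all nonlinear formulas and require, as in (1.3), that the same formula supply the outer factor. Kato, Sakamoto and So [9] proved a related obstruction for the Leibniz rule and local linear operators.

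Our results on the worst-case order of chain-rule formulas are as follows.

| Setting | Best possible order | Theorem |
|---|---|---|
| One variable, fixed number of nodes, open set of shapes | 2, attained by (1.2) | 4.1 |
| One variable, all nodes allowed, arbitrary grids | 2, attained by (1.2) | 4.2 |
| One variable, all nodes allowed, mesh ratio at most $R(p)$, where $R(p)>1$ | at least $p$, for any $p$ | 4.3 |
| Several variables, fixed number of nodes, open set of shapes | at most 1 | 5.2 |
| Several variables, arbitrary point clouds | no uniform convergence | 5.2 |

Section 2 fixes the definitions, and Section 3 gives the error of (1.2) and the tool for the lower bounds. The scalar theorems are proved in Section 4. Section 5 treats Newton-type steps and systems. Examples and conclusions follow in Sections 6 and 7.

## 2. Basic Definitions

Scalar functions are smooth with $f'>0$. A decreasing function can be replaced by its negative.

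**Definition 2.1.** A *stencil* is a tuple $X=(x_0,\dots,x_n)$ of distinct real nodes, of which $x_0$ is the *target*. We write $f(X)=(f(x_0),\dots,f(x_n))$. A *slope* is any positive function $D(X,Y)$ of two stencils ordered alike, and $Df(X)=D(X,f(X))$. It *obeys the chain rule* if

$$
D(X,Z)=D(Y,Z)\,D(X,Y).\tag{2.1}
$$

Positivity loses nothing. A solution of (2.1) that vanishes once vanishes on all stencils with that ordering. Otherwise $|D|$ is also a solution and is at least as close to $f'$.

Fixing a reference stencil shows that the solutions of (2.1) are exactly the quotients $D(X,Y)=\Phi(Y)/\Phi(X)$. The slope $D_*$ corresponds to

$$
\Phi_*(X)=\left|\frac{(x_1-x_0)(x_2-x_0)}{x_2-x_1}\right|.\tag{2.2}
$$

**Definition 2.2.** The *error* of a slope is $E(f,X)=\log Df(X)-\log f'(x_0)$.

**Definition 2.3.** A *grid* is a stencil contained in $[-1,1]$ that includes both endpoints. Its *mesh size* is the largest gap between consecutive nodes, and its *mesh ratio* is the largest gap divided by the smallest. A *scheme* consists of a slope for every number of nodes.

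**Definition 2.4.** For $m\ge3$ and $0<\delta\le\frac12$, let $\mathcal U$ be the set of smooth $f$ that equal the identity outside $[-1,1]$ and satisfy $\|f-\mathrm{id}\|_{C^m}\le\delta$. A slope has *order $p$* on a family of stencils of size $h$ if, for some $m$ and $\delta$, its error is $O(h^p)$ uniformly over that family and over $\mathcal U$.

The lower bounds below hold for every $m$ and $\delta$. Thus they do not come from a lack of smoothness.

## 3. The Slope and Its Error

Put $d_i=x_i-x_0$ and $q(x)=f[x_0,x_0,x]$. Then

$$
f[x_0,x_i]=f'(x_0)+d_iq(x_i),\qquad f[x_1,x_2]=f'(x_0)+d_1q(x_1)+d_2q(x_2)+d_1d_2\,q[x_1,x_2].
$$

It follows that

$$
D_*f(X)-f'(x_0)=d_1d_2\,\frac{q(x_1)q(x_2)-f'(x_0)\,q[x_1,x_2]}{f[x_1,x_2]}.\tag{3.1}
$$

Hence $|E(f,X)|\le C|d_1d_2|$ on $\mathcal U$. With the two neighbours of the target as $x_1,x_2$ (the next two nodes, at an endpoint), $D_*$ has order two on all grids. As the nodes tend to a point $r$,

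$$
E(f,X)=\big(A_2^2-A_3+o(1)\big)\,d_1d_2,\qquad A_k=\frac{f^{(k)}(r)}{k!\,f'(r)}.\tag{3.2}
$$

For a general slope, the lower bounds come from maps that return every node to its place.

**Lemma 3.1.** *Let $D$ obey the chain rule. Let $X_0=X$, $X_t=f_t(X_{t-1})$ and $F=f_T\circ\dots\circ f_1$. If $X_T=X$, then*

$$
\max_{1\le t\le T}|E(f_t,X_{t-1})|\ge\frac{|\log F'(x_0)|}{T}.
$$

*Proof.* Both $D$ and the true derivative obey the chain rule, so $\sum_tE(f_t,X_{t-1})=E(F,X)$. Since $D(X,X)=1$, this sum equals $-\log F'(x_0)$. ∎

We also use the Chow–Rashevskii theorem [10, Chapter 2]. Suppose that some smooth vector fields on a connected open set, together with their iterated brackets, span the tangent space at every point. Then any two points can be joined inside the set by finitely many forward or backward integral arcs of those fields.

## 4. Order of Chain-Rule Slopes

### 4.1. A fixed number of nodes

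Identify the stencils having $x_0=0$ with points $(x_1,\dots,x_n)\in\mathbb R^n$.

**Theorem 4.1.** *Let $U$ be a nonempty open set of such stencils. There are $c,h_0>0$, depending only on $U,m,\delta$, such that every chain-rule slope satisfies*

$$
\sup\{|E(f,hX)|:\ f\in\mathcal U,\ X\in U\}\ge ch^2\qquad(0<h\le h_0).
$$

*Proof.* We may take $U$ to be a ball. Let

$$
L_k=\sum_{i=1}^n x_i^{k+1}\frac{\partial}{\partial x_i}.\tag{4.1}
$$

Since $[L_1,L_k]=(k-1)L_{k+1}$, the fields $L_1,L_2$ generate $L_1,\dots,L_n$. The determinant of these $n$ fields is $\prod x_i^2\prod_{i<j}(x_j-x_i)\ne0$.

Choose $X\in U$ and $\sigma>0$ with $e^\sigma X\in U$. The flow of $L_0$ takes $X$ to $e^\sigma X$ within $U$. By the Chow–Rashevskii theorem, finitely many arcs of $\pm L_1$ and $\pm L_2$ lead back to $X$ within $U$.

Multiply this closed path by $h$. An arc of $\pm L_k$ of duration $t$ becomes the motion of the nodes under $\dot x=\pm x^{k+1}$ for time $th^{-k}$.

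Cut off the fields $x,x^2,x^3$ smoothly outside $[-\frac12,\frac12]$, so that they vanish outside $[-1,1]$. For small $h$ this does not affect the nodes. There is a $\tau>0$ such that the flows of the cut-off fields belong to $\mathcal U$ for all times $|t|\le\tau$.

The scaled path is therefore traced by $T\le Ch^{-2}$ maps from $\mathcal U$, and all intermediate stencils lie in $hU$. The flows of $x^2$ and $x^3$ have derivative one at the origin. So the composite map has $F'(0)=e^\sigma$, and Lemma 3.1 gives the result with $c=\sigma/C$. ∎

### 4.2. Arbitrary grids

The constant in Theorem 4.1 depends on the number of nodes. The theorem therefore says nothing about schemes that use more and more nodes, as spline and spectral schemes do.

To treat these we construct a map that is the identity away from the two gaps beside the target. Its conjugating factors have a fixed cost, which becomes negligible over a long flow. This device is familiar from the study of distortion in transformation groups [11].

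**Theorem 4.2.** *There is a $c>0$, depending only on $m$ and $\delta$, such that every chain-rule scheme satisfies*

$$
\sup\{|E(f,X)|:\ f\in\mathcal U,\ X\text{ a grid of mesh size at most }h\}\ge ch^2\qquad(0<h\le\tfrac18).
$$

*Proof.* Put $\eta=h/2$ and consider the cubics $P_j(x)=-x(x+a_j)(x-b_j)$ in Table 1.

*Table 1: Three cubics and their derivatives at their zeros.*

| $j$ | $(a_j,b_j)$ | $\kappa_j^-=P_j'(-a_j)$ | $P_j'(0)$ | $\kappa_j^+=P_j'(b_j)$ |
|---|---|---|---|---|
| 1 | $(\eta,\eta)$ | $-2\eta^2$ | $\eta^2$ | $-2\eta^2$ |
| 2 | $(\eta,2\eta)$ | $-3\eta^2$ | $2\eta^2$ | $-6\eta^2$ |
| 3 | $(2\eta,\eta)$ | $-6\eta^2$ | $2\eta^2$ | $-3\eta^2$ |

The proof rests on the relations

$$
9\kappa_1^\pm-2\kappa_2^\pm-2\kappa_3^\pm=0,\qquad 9P_1'(0)-2P_2'(0)-2P_3'(0)=\eta^2.\tag{4.2}
$$

*Step 1: the flows.* Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le\frac14$ and to $0$ for $|x|\ge\frac12$. Fix a smooth $\rho$ that is positive on $(-1,1)$ and zero elsewhere. Define

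$$
v_j(x)=\chi(x)P_j(x)+(1-\chi(x))\,\kappa_j^\pm\,x\rho(x)\qquad(\pm x\ge0),
$$

and let $\varphi_j^t$ be the flow of $v_j$. The field $v_j$ is negative on $(b_j,1)$ and positive on $(-1,-a_j)$. Each of its derivatives is bounded independently of $\eta$. Hence there is a $\tau>0$, independent of $\eta$, with $\varphi_j^{\pm\tau}\in\mathcal U$.

*Step 2: conjugating the outer parts.* On $(b_j,1)$ set

$$
\zeta_j(x)=\exp\int_{1/2}^x\frac{\kappa_j^+}{v_j(t)}\,dt.
$$

The integrand is positive, and near $b_j$ it equals $1/(t-b_j)$ plus a smooth function. Thus $\zeta_j$ extends smoothly across $b_j$, with a simple zero there.

On $[\frac12,1)$ the integrand is $1/(t\rho(t))$. This does not depend on $j$, and its integral diverges at $1$. So $\zeta_j$ is a diffeomorphism from $[b_j,1)$ onto $[0,\infty)$, and

$$
\zeta_j\circ\varphi_j^t=e^{\kappa_j^+t}\zeta_j.
$$

Define $H_j=\zeta_j^{-1}\circ\zeta_1$ on $[\eta,1)$, and define it in the same way on $(-1,-\eta]$. This map is the identity for $|x|\ge\frac12$. Extend it to a smooth increasing diffeomorphism of $\mathbb R$ with $H_j(0)=0$, taking $H_1=\mathrm{id}$.

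The map $G_j^t=H_j^{-1}\circ\varphi_j^t\circ H_j$ fixes $-\eta$, $0$ and $\eta$. On $[\eta,1)$ it acts in the coordinate $\zeta_1$ as multiplication by $e^{\kappa_j^+t}$. On the left it acts likewise, with $\kappa_j^-$. Its derivative at $0$ is $e^{P_j'(0)t}$.

For a positive integer $s$, put

$$
F=G_3^{-2s\tau}\circ G_2^{-2s\tau}\circ G_1^{9s\tau}.
$$

By (4.2),

$$
F(x)=x\quad(|x|\ge\eta),\qquad F(0)=0,\qquad\log F'(0)=s\tau\eta^2.\tag{4.3}
$$

*Step 3: factorization.* The maps $H_{j,\theta}=(1-\theta)\,\mathrm{id}+\theta H_j$, $0\le\theta\le1$, are increasing diffeomorphisms. For $k$ large enough, all the maps $H_{j,(l+1)/k}\circ H_{j,l/k}^{-1}$ with $0\le l<k$, and their inverses, lie in $\mathcal U$. The integer $k$ depends on $\eta$ but not on $s$.

Thus $F$ is a product of $T=13s+4k$ maps from $\mathcal U$. Every partial product fixes $0$. It sends $\eta$ into $[\eta,2\eta]$ and $-\eta$ into $[-2\eta,-\eta]$.

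*Step 4: the grid.* Let $X$ have target $0$, neighbours $\pm\eta$, and further nodes in $\eta<|x|\le1$. There are finitely many partial products, each uniformly continuous. So the further nodes can be taken so dense that every intermediate grid has mesh size at most $h$.

By (4.3), $F(X)=X$. Lemma 3.1 shows that the supremum in the theorem is at least

$$
\frac{s\tau\eta^2}{13s+4k}.
$$

Letting $s\to\infty$ gives $c=\tau/52$. ∎

By (4.3), the same proof applies to chain-rule schemes that also use derivatives of $f$, of any order, at all nodes other than the target.

### 4.3. Nearly uniform grids

Theorem 4.1 bounds the number of nodes, and Theorem 4.2 admits very uneven grids. When both features are removed, the barrier disappears. The grids in the next theorem need not vary smoothly: their gaps may be chosen independently within a fixed ratio.

**Theorem 4.3.** *For every integer $p\ge1$ there are $R>1$ and a chain-rule scheme, exact for affine functions, that has order $p$ on all grids of mesh ratio at most $R$. On a grid with $N$ gaps it uses $\lfloor\sqrt N\rfloor+1$ consecutive nodes.*

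The proof shows that long products of maps are needed to produce structure at the scale of the grid. It then reverses Lemma 3.1 by taking an infimum over paths, as in Mañé's action potential [12]. The composition estimate in Step 1 is of the standard tame type [13].

*Proof.* Let $m=4p$. For an increasing diffeomorphism $f$ of $[0,1]$, write

$$
\Lambda_f=\log f',\qquad\|f\|_j=\max_{0\le i\le j}\sup|\Lambda_f^{(i)}|.
$$

The Landau–Kolmogorov inequality gives a constant $C_0=C_0(m)\ge1$ with

$$
\sup|\Lambda_f^{(j)}|\le C_0\|f\|_0^{1-j/m}\|f\|_m^{j/m}\qquad(0\le j\le m).\tag{4.4}
$$

*Step 1: composition.* There is a $C_1=C_1(m)\ge1$ such that, whenever $\|f\|_0,\|g\|_0\le b\le1$,

$$
\|g\circ f\|_m\le(1+C_1b)\big(\|f\|_m+\|g\|_m\big).\tag{4.5}
$$

To see this, use $\Lambda_{g\circ f}=\Lambda_g\circ f+\Lambda_f$ and $f''=f'\Lambda_f'$. For $1\le k\le m$, the $k$th derivative of $\Lambda_g\circ f$ has the leading term $(\Lambda_g^{(k)}\circ f)(f')^k$. This is at most $e^{mb}\|g\|_m$ in modulus.

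Every other term is a bounded multiple of a product of $\nu\ge2$ derivatives of $\Lambda_f$ and $\Lambda_g$, whose orders are positive and sum to $k$. Put $M=\|f\|_m+\|g\|_m$ and $b'=\min(b,M)$, assuming $M>0$. By (4.4), such a product is at most

$$
C_0^\nu\,(b')^\nu(M/b')^{k/m}\le C_0^m\,bM.
$$

This proves (4.5).

*Step 2: short paths.* Set $\alpha=1/(3C_1)$ and let $n\ge12C_0$. Let $\mathcal G$ be the set of partitions of $[0,1]$ into $n$ gaps, all with lengths in $[e^{-\alpha}/n,\,e^\alpha/n]$.

Call $f$ a *move* if $\|f\|_m\le\alpha$ and $\|f^{-1}\|_m\le\alpha$. A *path* of length $T$ is a sequence $X_0,\dots,X_T$ in $\mathcal G$, together with moves $f_t$ such that $X_t=f_t(X_{t-1})$.

Let $K\ge0$ be the largest integer with $4^{K/m}\le n/(12C_0)$. We claim that for $k\le K$, the composite $F$ of any path of length at most $2^k$ satisfies

$$
\|F\|_0\le3\alpha,\qquad\|F\|_m\le4^k\alpha.\tag{4.6}
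$$

This is clear for $k=0$. For $k\ge1$, split the path into two paths of length at most $2^{k-1}$. By induction and (4.5) with $b=3\alpha$, we get $\|F\|_0\le6\alpha$ and $\|F\|_m\le4^k\alpha$. Then (4.4) gives

$$
\sup|\Lambda_F'|\le6C_0\alpha\,4^{k/m}\le\alpha n/2.
$$

The map $F$ sends one member of $\mathcal G$ to another. By the mean value theorem, each gap of the first contains a point where $|\Lambda_F|\le2\alpha$. The gaps are shorter than $2/n$, so $\|F\|_0\le3\alpha$. The claim follows.

*Step 3: a potential.* Mark one position in the ordering of the nodes, and let $\xi(X)$ denote the marked node. Give a path the weight

$$
w=\sum_t\Lambda_{f_t}(\xi(X_{t-1}))=\Lambda_F(\xi(X_0)).
$$

Cut the path into pieces of length at most $2^K$ and apply (4.6). This gives

$$
|w|\le3\alpha+\gamma T,\qquad\text{where}\quad\gamma=3\alpha\,2^{-K}\le6\alpha\,(12C_0/n)^{m/2}.\tag{4.7}
$$

For $X\in\mathcal G$, define $\psi(X)$ as the infimum of $w+\gamma T$ over all paths ending at $X$, including the path of length zero. By (4.7), $-3\alpha\le\psi\le0$.

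Suppose that $f$ is a move and that $X$ and $f(X)$ lie in $\mathcal G$. Appending $f$ to paths ending at $X$, and $f^{-1}$ to paths ending at $f(X)$, yields

$$
\big|\psi(f(X))-\psi(X)-\Lambda_f(\xi(X))\big|\le\gamma.\tag{4.8}
$$

Set $\psi=0$ outside $\mathcal G$, and also whenever $n<12C_0$.

*Step 4: the scheme.* For a stencil $X$ with $N$ gaps, take a window of $n=\lfloor\sqrt N\rfloor$ consecutive gaps containing the target. Choose the window by a rule that depends only on the ordering. Let $\ell(X)$ be its length, and let $\hat X$ be its affine image in $[0,1]$, with the target marked. Define

$$
\Phi(X)=\ell(X)\,e^{\psi(\hat X)},\qquad D(X,Y)=\Phi(Y)/\Phi(X).
$$

This scheme obeys the chain rule and is exact for affine functions.

Take $R=e^{\alpha/2}$, and let $X$ be a grid with mesh ratio at most $R$ and mesh size $h$. Then $2/N\le h\le2R/N$, so $\ell(X)=O(N^{-1/2})$. The gaps of $\hat X$ lie within a factor $e^{\alpha/2}$ of $1/n$.

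Let $f\in\mathcal U$, where $\mathcal U$ is defined with the $C^{m+1}$ norm. Let $\hat f$ be the restriction of $f$ to the window, rescaled affinely on both sides to a map of $[0,1]$ onto itself. The function $\Lambda_{\hat f}$ has a zero, and its $j$th derivative is $O(\ell(X)^j)$ for $1\le j\le m$. Hence $\|\hat f\|_m$ and $\|\hat f^{-1}\|_m$ tend to zero uniformly as $N\to\infty$.

For large $N$, therefore, $\hat f$ is a move and $\hat f(\hat X)\in\mathcal G$. The window lengths cancel in the error, leaving

$$
E(f,X)=\psi(\hat f(\hat X))-\psi(\hat X)-\Lambda_{\hat f}(\xi(\hat X)).
$$

By (4.7) and (4.8), this is $O(N^{-m/4})=O(h^p)$. ∎

The theorem is an existence statement. We make no claim that $\psi$ is continuous or cheap to compute.

## 5. Some Particular Forms

### 5.1. Newton-type steps

Consider the step

$$
x^+=x_0-\frac{f(x_0)}{Df(X)}.\tag{5.1}
$$

Chain-rule slopes arise here whenever the correction separates into a function of the nodes and a function of the values. Indeed, suppose that the step $x_0-A(X)B(f(X))$ solves every equation $x-r=0$ exactly. Then $B(Y)=y_0/A(Y)$, and the step is (5.1) with $D(X,Y)=A(Y)/A(X)$.

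In root finding, the older nodes lie much farther from the target than the newer ones. For $0<\theta<1$, call a stencil *$\theta$-graded* if $|d_i|<\theta|d_{i+1}|$ for $1\le i<n$. Write $e_i=x_i-r$, where $f(r)=0$. Since

$$
x^+-r=e_0\left(1-\frac{f[x_0,r]}{Df(X)}\right),\tag{5.2}
$$

formula (3.2) shows that $D_*$, taken on $x_0,x_1,x_2$, gives

$$
x^+-r=e_0\big[(A_2+o(1))\,e_0+(A_2^2-A_3+o(1))\,e_1e_2\big].\tag{5.3}
$$

No other regular chain-rule slope matches this bound on graded stencils.

**Theorem 5.1.** *Let $n\ge2$. Let $D$ be a $C^1$ chain-rule slope that is exact for affine functions. Suppose that for each $f$ with $f(r)=0$ there is a $C$ such that*

$$
|x^+-r|\le C|e_0|\big(|e_0|+|e_1e_2|\big)\tag{5.4}
$$

*for all $\theta$-graded stencils near $r$. Then $D(X,Y)=D_*(X,Y)$ whenever $X$ and $Y$ are ordered alike and $3^{2-n}\theta$-graded. In particular, on such stencils $D$ ignores $x_3,\dots,x_n$.*

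*Proof.* Take $r=0$. Divide (5.4) by $|e_0|$, use (5.2), and let $x_0\to0$. This gives $|E(f,X)|\le C|x_1x_2|$ for small $\theta$-graded stencils with $x_0=0$.

Write $D(X,Y)=\Phi(Y)/\Phi(X)$. Affine exactness makes $\Phi$ translation invariant and homogeneous of degree one. Let $u=\log\Phi$ on $x_0=0$. With the fields (4.1),

$$
E(x+x^2,hX)=h\,L_1u(X)+o(h),\qquad E(x+x^3,hX)=h^2L_2u(X)+o(h^2).
$$

Hence $L_1u=0$ and $|L_2u|\le C|x_1x_2|$ on all $\theta$-graded stencils.

Put $z_i=1/x_i$, fix the signs of the $z_i$, and let $u_i=\partial u/\partial z_i$. On the convex cone

$$
\mathcal C_n(\theta)=\{z:\ |z_{i+1}|<\theta|z_i|,\ 1\le i<n\}
$$

the two conditions become

$$
\sum_iu_i=0,\qquad\Big|\sum_i\frac{u_i}{z_i}\Big|\le\frac{C}{|z_1z_2|}.\tag{5.5}
$$

Let $n\ge3$ and $z\in\mathcal C_n(\theta/3)$. For $t$ between $0$ and $z_n$, with $t\neq z_n$, the point $z-t(1,\dots,1)$ lies in $\mathcal C_n(\theta)$. By the first condition in (5.5), each $u_i$ is constant along this segment. The second condition then gives

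$$
\Big|\sum_i\frac{u_i(z)}{z_i-t}\Big|\le\frac{C}{|z_1-t|\,|z_2-t|}.
$$

As $t\to z_n$, the right side and all terms with $i<n$ remain bounded. Therefore $u_n(z)=0$.

So $u$ is independent of $z_n$ on $\mathcal C_n(\theta/3)$, and it satisfies (5.5) on $\mathcal C_{n-1}(\theta/3)$. Repeating the argument leaves a function of $z_1,z_2$ on $\mathcal C_2(3^{2-n}\theta)$. By (5.5) it depends only on $z_1-z_2$. Homogeneity then forces $u=\text{const}-\log|z_1-z_2|$, which is (2.2) up to a constant factor. ∎

The derivative of the interpolating cubic gives (5.4) with $e_1e_2e_3$ in place of $e_1e_2$. By Theorem 5.1 and (5.3), no slope of the class considered can do so.

In (1.1), the term $e_0e_1e_2$ is the seventh-order term that the weight $W$ cancels. Thus $W$ cannot be replaced by a better slope of this class that works for all graded nodes. It succeeds by exploiting the particular way in which $z$ was produced.

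### 5.2. Systems

Let $d\ge2$, and let stencils be tuples of distinct points of $\mathbb R^d$. Define $\mathcal U$ as before, now as a set of diffeomorphisms equal to the identity outside $Q=[-1,1]^d$.

An invertible matrix-valued formula obeying (2.1) yields a positive scalar formula $J=|\det D|$ obeying (2.1). It therefore suffices to bound

$$
E(F,X)=\log J(X,F(X))-\log\det F'(x_0).
$$

Lemma 3.1 holds with $\det F'$ in place of $F'$. The *fill distance* of a stencil in $Q$ is the greatest distance from a point of $Q$ to the nearest node.

**Theorem 5.2.** *Let $J$ obey the chain rule, and let $h$ be small. The constants $c>0$ below are independent of $J$ and $h$.*

*(i) Let $U$ be a nonempty open set of stencils with $x_0=0$ and a fixed number of nodes. Then the supremum of $|E(F,X)|$ over $F\in\mathcal U$ and $X$ with $X,F(X)\in hU$ is at least $ch$.*

*(ii) Suppose that $J$ is given for stencils in $Q$ with any number of nodes. Then the supremum of $|E(F,X)|$ over $F\in\mathcal U$ and $X$ of fill distance at most $h$ is at least $c$.*

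*Proof.* Let $t_1,\dots,t_d$ be the coordinates.

(i) Shrink $U$ to a ball on which, for each $j$, the $j$th coordinates of $x_1,\dots,x_n$ are distinct and nonzero. For $i\ne j$,

$$
[t_j^2\partial_j,\ t_j^k\partial_i]=k\,t_j^{k+1}\partial_i.
$$

So the quadratic fields $t_j^2\partial_i$, $1\le i,j\le d$, generate all $t_j^k\partial_i$ with $i\ne j$ and $k\ge2$. Acting on the nodes, these span the tangent space of $U$, by the Vandermonde determinant.

The closed path in the proof of Theorem 4.1 can therefore be completed with quadratic fields alone. After scaling it needs $O(h^{-1})$ maps from $\mathcal U$, and $\log\det F'(0)=d\sigma$. Lemma 3.1 gives the bound.

(ii) Let $\varphi^t$ be the flow of $t_1\chi\,\partial_1$, where $\chi$ is a smooth cutoff equal to $1$ near $0$ and supported in the ball of radius $\frac14$. Fix $\tau>0$ with $\varphi^{\pm\tau}\in\mathcal U$. The flow preserves the tube

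$$
\mathcal T=\{t_2^2+\dots+t_d^2<h^2/4\}.
$$

It fixes $0$ with Jacobian determinant $e^t$, and it is the identity near $b=(\frac12,0,\dots,0)$.

Let $H$ be the time-one map of a field, compactly supported in the interior of $\mathcal T\cap Q$, that carries $0$ to $b$. Both $H$ and $H^{-1}$ are products of $k$ maps from $\mathcal U$ supported in $\mathcal T$, for some $k$. The map

$$
F=H^{-1}\circ\varphi^{-s\tau}\circ H\circ\varphi^{s\tau}
$$

is a product of $2s+2k$ maps from $\mathcal U$. It is the identity outside $\mathcal T$, it fixes $0$, and $\log\det F'(0)=s\tau$.

Every partial product maps $Q\setminus\mathcal T$ onto itself. Take the target $0$, together with nodes in $Q\setminus\mathcal T$ so dense that every intermediate stencil is $h/2$-dense in $Q\setminus\mathcal T$. All these stencils have fill distance at most $h$. Lemma 3.1 gives the lower bound $s\tau/(2s+2k)$, which tends to $\tau/2$ as $s\to\infty$. ∎

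The matrix of Wolfe's secant method [14] is

$$
(y_1-y_0,\dots,y_d-y_0)\,(x_1-x_0,\dots,x_d-x_0)^{-1}.
$$

It obeys the chain rule and has order one on uniformly nondegenerate simplices, so the exponent in (i) is sharp. In particular, (1.2) has no second-order chain-rule counterpart for systems.

## 6. Examples

**Example 6.1.** Take $f(x)=g(x)=x^2$ and $X=(2,1,3)$. Then $D_*f(X)=15/4$ and $D_*g(f(X))=13/2$. Their product $195/8$ equals $D_*(g\circ f)(X)=15\cdot65/40$. The parabola formula gives $4\cdot8=32$ for the product, but $40$ for the composite.

**Example 6.2.** Let $D_1$ be the slope (1.2) with outer nodes $-h,h$, and let $D_2$ be the same slope with outer nodes $-2h,(2+\varepsilon)h$. Both have target $0$. The product $D_1^{4/3}D_2^{-1/3}$ obeys the chain rule, and by (3.2) its error is

$$
\tfrac23\,\varepsilon\,(A_2^2-A_3)\,h^2+O(h^3).
$$

For $\varepsilon=0$ the error is even in $h$, so the order is four. For any fixed small $\varepsilon\ne0$ it is two. Higher order is thus possible at a single stencil shape, and Theorem 4.1 shows that no formula retains it on a neighbourhood of that shape.

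## 7. Conclusions

Among formulas that obey the chain rule exactly, the three-point slope of Sharma and Sharma has the best possible order, both on open sets of stencil shapes and on arbitrary grids. Every higher order can be reached on nearly uniform grids, but only with stencils that grow as the grid is refined. For systems, second order is impossible on any open set of stencil shapes.

We have not determined the best order that growing stencils can attain for a prescribed mesh ratio $R>1$. Theorem 4.3 shows that it is unbounded as $R\to1$. Whether it is finite for each fixed $R$ remains open.
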